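\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\range}{\operatorname{range}}

\title{\bf A Short Proof of the Guarantees for Continual Learning\\ with Sketched Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can retain an old task while learning a new one if it is regularized with a random sketch of the old task's Jacobian. Heckel justified this method by showing that gradient descent on the sketched loss stays close to gradient descent on all of the data. We give a short, self-contained proof of this theorem. A single one-dimensional Gaussian integral replaces the three tail bounds of the original argument, and no union bound over iterations is needed. We obtain the same error bounds, with a failure probability that does not grow with the number of iterations. The printed statement needs three corrections, which we make and justify by counterexamples. We also give a short proof of the companion risk bound for infinitely wide networks.
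\end{abstract}

\section{Introduction}

Suppose that a model has been fitted to one task and must now learn a second without access to the old data. Training on the new data alone can undo what was learned before. A common remedy is a quadratic penalty that stands in for the old loss~\cite{Kir17}. In regularization with a sketched Jacobian (RSJ), this penalty is built from a Gaussian random projection of the Jacobian of the old task.

The main theorem on RSJ, due to Heckel~\cite[Thm.~1]{Hec22}, compares two runs of gradient descent on a linear model: one on the RSJ loss and one on the data of both tasks. Its first part bounds their distance under early stopping, and its second part bounds it at all times when the Jacobian has low rank. The original proof controls the error made in each iteration with three tail bounds, namely norm preservation by the sketch and two applications of Gaussian concentration for Lipschitz functions. It then takes a union bound over the iterations. The second part rests on an additional estimate, uniform over a subspace, that is stated without proof.

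This note shows that much less is needed.
\begin{itemize}
\item We derive both parts from one lemma. The inequality $ab\le(a^2+b^2)/2$ bounds the error of one iteration by a weighted sum of squared Gaussians, whose exponential moment is explicit. By convexity, the error accumulated along the whole trajectory obeys the same moment bound, and Markov's inequality finishes the argument.
\item We prove the risk bound for wide networks~\cite[Thm.~2]{Hec22} without comparing two trajectories. It suffices that the sketched and unsketched losses share a minimizer.
\item We identify three respects in which~\cite[Thm.~1]{Hec22} is false as printed. Sections~\ref{sec:linear} and~\ref{sec:ntk} list the differences between our statements and the original ones.
\end{itemize}
The complete proof of the main theorem is Appendix~\ref{app:linear}.

\subsection{Related work}

The closest work is~\cite{Hec22}, and we know of no other proof of its theorems. We keep its deterministic recursion for the difference of the iterates, and its device of splitting the sketch along a fixed vector and the orthogonal complement. What changes is the probabilistic argument built on them.

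Li et al.~\cite{Li21} proposed sketched regularizers based on CountSketch and bounded the error in the penalty. Min et al.~\cite{Min23} analyze sketching for orthogonal gradient descent. Statistical guarantees for other regularizers are given in~\cite{LWB23,Zha24,Pen26}.

Our lemma is a statement about approximate matrix multiplication~\cite{Sar06}, for which Cohen, Nelson, and Woodruff~\cite{CNW16} give general bounds in terms of the stable rank. We do not use those bounds. Our use of Jensen's inequality in place of a union bound parallels the use of Minkowski's inequality in~\cite{KN14,CNW16}. The exponential moment computation for weighted chi-square variables~\cite{LM00} and the net argument~\cite{Ver18} are standard. For networks we use Rademacher complexity~\cite{BM02} with a union bound over integer radii, as do~\cite{Aro19,Hec22}.

\section{Problem statement}
\label{sec:problem}

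Let $f_\theta(x)=\langle\psi(x),\theta\rangle$ be a model that is linear in $\theta\in\R^p$. Tasks $A$ and $B$ have $n$ examples each, with Jacobians $J_A,J_B\in\R^{n\times p}$, $J_A\neq0$, and labels $y_A,y_B$. Let $\theta_A$ be a least-squares solution for task $A$, and let $S\in\R^{s\times n}$ have iid $\mathcal N(0,1/s)$ entries. Set
\[
J=\begin{bmatrix}J_A\\ J_B\end{bmatrix},\qquad
y=\begin{bmatrix}J_A\theta_A\\ y_B\end{bmatrix},\qquad
E=S^\top S-I .
\]
The RSJ loss and the loss on all data are
\[
L(\theta)=\tfrac12\norm{SJ_A(\theta-\theta_A)}^2+\tfrac12\norm{J_B\theta-y_B}^2,
\qquad
\tilde L(\theta)=\tfrac12\norm{J\theta-y}^2 .
\]
Here $\norm{\cdot}$ is the Euclidean or operator norm. The Hessian of $L$ is $H=J^\top J+J_A^\top EJ_A\succeq0$. We write $\theta_t$ and $\tilde\theta_t$ for the gradient descent iterates on $L$ and $\tilde L$. They start at zero unless stated otherwise, and use a stepsize $\eta>0$ that does not depend on $S$.

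As in the proof in~\cite{Hec22}, the stepsize has to be small enough for both losses:
\begin{equation}
\label{eq:step}
\eta\norm{J}^2\le1,\qquad \eta\norm{H}\le1 .
\end{equation}
This is a standing assumption. Since $H$ is random, ``a bound holds with probability at least $1-\delta$'' means that the event on which~\eqref{eq:step} holds and the bound fails has probability at most $\delta$.

\section{Guarantees for linear models}
\label{sec:linear}

Let $\sigma_{\max}=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{\min}$ be the singular values of $J$. Fix $r$ with $\sigma_r>0$. Let $U_r$ contain the first $r$ left singular vectors and $U_{>r}$ the others. The analysis in~\cite{Hec22} expands $y$ in these vectors, so we include vectors with singular value zero if they are needed to span $y$. Finally, let $\rho=\norm{J_A}_F^2/\norm{J_A}^2$ be the stable rank of $J_A$.

\begin{theorem}
\label{thm:linear}
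The iterates satisfy the following bounds.
\begin{enumerate}
\item[i)] Let $t$ satisfy the early stopping condition
\begin{equation}
\label{eq:stop}
\eta\sum_{k<t}(1-\eta\sigma_{\min}^2)^k\,\norm{U_{>r}^\top y}\le\frac{\norm{U_r^\top y}}{\sigma_r^2}.
\end{equation}
With probability at least $1-2\exp(-\frac12\min\{\rho,s/4\})$,
\begin{equation}
\label{eq:one}
\norm{\theta_t-\tilde\theta_t}\le 8\,\frac{\norm{J_A}_F}{\sqrt s\,\sigma_r^2}\,\norm{U_r^\top y}.
\end{equation}
\item[ii)] Let $J$ have rank $r$, let $u\ge r$, and let $c=1536$. Assume that $y\in\range(J)$ or that $s\ge cu$. With probability at least $1-2e^{-u}$, simultaneously for all $t$,
\begin{equation}
\label{eq:two}
\norm{\theta_t-\tilde\theta_t}\le\frac{\sigma_{\max}}{\sigma_r^2}\sqrt{\frac{cu}{s}}\,\norm{y}.
\end{equation}
If $y\in\range(J)$, one can take $c=32$.
\end{enumerate}
\end{theorem}

We compare this with~\cite[Thm.~1]{Hec22}, starting with the first part. Summing the geometric series turns~\eqref{eq:stop} into the original condition
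\[
(1-\eta\sigma_{\min}^2)^t\ge1-\frac{\sigma_{\min}^2}{\sigma_r^2}\frac{\norm{U_r^\top y}}{\norm{U_{>r}^\top y}},
\]
and the form~\eqref{eq:stop} remains meaningful when $\sigma_{\min}=0$. The bound~\eqref{eq:one} is the original one, including the constant. The printed failure probability is $4te^{-\rho/2}$, so our statement is stronger whenever $s\ge4\rho$. This covers the range of the original proof, which needs a distortion parameter $4\sqrt{\rho/s}$ to be less than one, that is, $s>16\rho$. For $s<4\rho$ our exponent is $s/8$ rather than $\rho/2$. The printed probability is false in general in that range.

In the second part, $\norm{y}$ is the norm of the initial residual. The printed statement is~\eqref{eq:two} with $r$ in place of $u$, an unspecified $c$, and failure probability $2e^{-r^2}$. Taking $u=r^2$ gives exactly this, with $c$ proportional to $r$. Taking $u=r$ gives an absolute constant and failure probability $2e^{-r}$. An absolute constant together with the exponent $r^2$ is impossible.

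The original proof of the second part lets the residual decay to zero, and so it treats only $y\in\range(J)$. We cover that case for every $s$. We cover all other $y$ as soon as the factor $\sqrt{cu/s}$ is at most one, and for such $y$ some lower bound on $s$ is necessary. Section~\ref{sec:negative} gives the three counterexamples.

\section{Guarantees for two-layer networks in the NTK regime}
\label{sec:ntk}

We now turn to the two-layer ReLU network of~\cite{Hec22} in the neural tangent kernel (NTK) limit of infinite width~\cite{JGH18}. As in the proof given there, we identify the network with its linearization $f_\theta(x)=\langle\psi(x),\theta\rangle$. The inputs have unit norm, and
\[
\langle\psi(x),\psi(x')\rangle=\frac12\Big(1-\frac{\cos^{-1}\langle x,x'\rangle}{\pi}\Big)\langle x,x'\rangle .
\]
We make no claim about finite width. Let $K=JJ^\top\in\R^{2n\times2n}$ have smallest eigenvalue $\alpha>0$. Training on task $A$ to convergence gives its minimum-norm interpolant $\theta_A$, so $y$ is the vector of all $2n$ labels.

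The examples are drawn independently, $n$ from each of two distributions $P_A$ and $P_B$. Let $\ell$ be a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction and vanishes when the prediction equals the label. The risk $R(\theta)$ is the expected loss of $f_\theta$ under $(P_A+P_B)/2$.

\begin{theorem}
\label{thm:ntk}
Run gradient descent on the RSJ loss from $\theta_0=0$ or from $\theta_0=\theta_A$, for $t$ steps with $(1-\eta\alpha)^t\le1/n$. Let $\delta\in(0,1)$ and $c_\delta=1.05+\frac12\sqrt{\log(9/\delta)}$. With probability at least $1-2e^{-n/2}-\delta$ over the sketch and the data,
\begin{equation}
\label{eq:risk}
R(\theta_t)\le2\sqrt{\frac{y^\top K^{-1}y}{n}}+\frac{c_\delta}{\sqrt n}+\frac{10\norm{J_A}_F}{\sqrt s\,\alpha^2}.
\end{equation}
\end{theorem}

For $\delta=10^{-5}$ we have $c_\delta<3$, and~\eqref{eq:risk} implies the risk bound of~\cite[Thm.~2]{Hec22}. The failure probability $2e^{-n/2}$ due to the sketch is smaller than the printed $4te^{-\rho/2}$, because $\rho\le n$. There are two other differences. We keep the failure probability $\delta$ due to sampling the data, which enters the original proof but is omitted from its statement. Also, our condition on $t$ reads $t\ge\log(1/n)/\log(1-\eta\alpha)$, whereas this fraction is printed upside down in~\cite{Hec22}.

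The proof, in Appendix~\ref{app:ntk}, starts from the observation that the last term of~\eqref{eq:risk} is less than one only if $s>800n$. Thus this bound, unlike Theorem~\ref{thm:linear}, does not certify any saving of memory.

\section{Negative results for the uncorrected statement}
\label{sec:negative}

None of the three qualifications in Theorem~\ref{thm:linear} can simply be dropped. Below, ``fails'' means that the bound is violated although~\eqref{eq:step} holds.

\begin{proposition}
\label{prop:negative}
\leavevmode
\begin{enumerate}
\item[i)] For every fixed $s$, there are instances with $\rho\to\infty$ that satisfy~\eqref{eq:stop} with $t=1$ and on which~\eqref{eq:one} fails with probability bounded away from zero.
\item[ii)] For every constant $c$ and all large $r$, there is an instance of rank $r$ with $y\in\range(J)$ on which, for all large $s$, the bound~\eqref{eq:two} with $u=r$ fails with probability greater than $2e^{-r^2}$.
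\item[iii)] For all $c$, $u$, and $s<r$, there are instances of rank $r$ with $y\notin\range(J)$ on which~\eqref{eq:two} fails with probability arbitrarily close to one.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The distance between the RSJ iterates and those of joint training is at most a sum of sketching errors along a trajectory that does not depend on the sketch. Such a sum is no harder to control than one of its terms, and one term requires only the exponential moment of a squared Gaussian. This yields the guarantees of~\cite{Hec22}, corrected as described, with explicit constants and with no loss in probability as training continues.

\appendix

\section{Proof of Theorem~\ref{thm:linear}: Partially sketched least squares}
\label{app:linear}

The only fact about the sketch that we need is the following lemma, proved in Section~\ref{sec:lemma}.

\begin{lemma}
\label{lem:main}
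Let $0<m\le s/4$, and let $M$ be a fixed matrix with $n$ rows, $\norm{M}\le1$, and $\norm{M}_F^2\le m$. Let $(z_k)$ be a fixed finite or infinite sequence in $\R^n$ with $\sum_k\norm{z_k}<\infty$. With probability at least $1-2e^{-m/2}$,
\[
\sum_k\norm{M^\top Ez_k}\le4\sqrt{\frac ms}\,\sum_k\norm{z_k}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:linear}, part i}

Let $d_k=\theta_k-\tilde\theta_k$ and $z_k=J_A(\tilde\theta_k-\theta_A)$. The vectors $z_k$ do not depend on $S$. Since $\nabla L(\theta_k)=\nabla L(\tilde\theta_k)+Hd_k$ and $\nabla L(\tilde\theta_k)=\nabla\tilde L(\tilde\theta_k)+J_A^\top Ez_k$,
\begin{equation}
\label{eq:rec}
d_{k+1}=(I-\eta H)d_k-\eta J_A^\top Ez_k,
\qquad\text{and so}\qquad
\norm{d_t}\le\eta\sum_{k<t}\norm{J_A^\top Ez_k}
\end{equation}
by~\eqref{eq:step}. Moreover, $z_k$ is the top block of the residual $J\tilde\theta_k-y=-(I-\eta JJ^\top)^ky$. Hence
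\begin{equation}
\label{eq:res}
\eta\sum_{k<t}\norm{z_k}\le\frac{\norm{U_r^\top y}}{\sigma_r^2}+\eta\sum_{k<t}(1-\eta\sigma_{\min}^2)^k\,\norm{U_{>r}^\top y},
\end{equation}
where we used $\eta\sum_{k\ge0}(1-\eta\sigma_r^2)^k=1/\sigma_r^2$.

Apply Lemma~\ref{lem:main} to $z_0,\dots,z_{t-1}$ with $m=\min\{\rho,s/4\}$ and $M=\sqrt m\,J_A/\norm{J_A}_F$. Together with~\eqref{eq:rec}, \eqref{eq:res}, and~\eqref{eq:stop}, it shows that with probability at least $1-2e^{-m/2}$,
\[
\norm{d_t}\le\frac{4\norm{J_A}_F}{\sqrt s}\,\eta\sum_{k<t}\norm{z_k}\le\frac{4\norm{J_A}_F}{\sqrt s}\cdot\frac{2\norm{U_r^\top y}}{\sigma_r^2}.
\]
This is~\eqref{eq:one}. \qed

\subsection{Proof of Lemma~\ref{lem:main}}
\label{sec:lemma}

For a standard Gaussian $\gamma$ and $|a|\le1/4$,
\begin{equation}
\label{eq:mgf}
\log\EE\, e^{a(\gamma^2-1)}=-a-\tfrac12\log(1-2a)=\sum_{j\ge2}\frac{(2a)^j}{2j}\le2a^2 .
\end{equation}
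Fix a unit vector $z$ and put $Q=I-zz^\top$. The vector $g=\sqrt s\,Sz$ is standard Gaussian and independent of $SQ$. Splitting $S^\top=zz^\top S^\top+QS^\top$ therefore gives, in distribution,
\begin{equation}
\label{eq:split}
sEz=(\norm{g}^2-s)\,z+\norm{g}\,Qh,
\end{equation}
where $h\in\R^n$ is standard Gaussian and independent of $g$. By diagonalization, $\norm{M^\top Qh}^2=\sum_j\lambda_j\gamma_j^2$ with independent standard Gaussians $\gamma_j$, where $0\le\lambda_j\le1$ and $\sum_j\lambda_j\le m$.

Let $\varepsilon=\sqrt{m/s}\le1/2$ and $X(z)=\varepsilon s\norm{M^\top Ez}$. The triangle inequality and $ab\le(a^2+b^2)/2$ give
\begin{align*}
X(z)&\le\varepsilon\big|\norm{g}^2-s\big|+\frac{\varepsilon^2}{2}\norm{g}^2+\frac12\norm{M^\top Qh}^2\\
&\le m+\frac{5\varepsilon}{4}\Big|\sum_{i=1}^s(g_i^2-1)\Big|+\frac12\sum_j\lambda_j(\gamma_j^2-1).
\end{align*}
The second line uses $\varepsilon^2\norm{g}^2\le m+\frac\varepsilon2\big|\norm{g}^2-s\big|$. Now use $e^{|x|}\le e^x+e^{-x}$, and apply~\eqref{eq:mgf} to each of the independent summands:
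\[
\EE\,e^{X(z)/4}\le2\exp\Big(\frac m4+2s\Big(\frac{5\varepsilon}{16}\Big)^2+2\sum_j\Big(\frac{\lambda_j}{8}\Big)^2\Big)
\le2\exp\Big(\frac m4+\frac{25m}{128}+\frac{m}{32}\Big)\le2e^{m/2}.
\]
We may assume that all $z_k$ are nonzero. Let $\bar X$ be the average of the variables $X(z_k/\norm{z_k})$ with weights proportional to $\norm{z_k}$. By convexity, $\EE\,e^{\bar X/4}\le2e^{m/2}$. Markov's inequality gives $\PP(\bar X>4m)\le2e^{-m/2}$, which is the claim because $4m/(\varepsilon s)=4\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}, part ii}

\paragraph{The case $y\in\range(J)$:}
Here $U_{>r}^\top y=0$, so~\eqref{eq:res} gives $\eta\sum_{k\ge0}\norm{z_k}\le\norm{y}/\sigma_r^2$. If $s\ge8u$, apply Lemma~\ref{lem:main} to the whole sequence $(z_k)$ with $m=2u$ and $M=J_A/\sigma_{\max}$, noting that $\norm{M}_F^2\le r$. By~\eqref{eq:rec}, this proves~\eqref{eq:two} for all $t$ with $c=32$.

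If $s<8u$, no probability is involved. Write $y=J\theta^*$ with $\norm{\theta^*}\le\norm{y}/\sigma_r$. Both losses vanish at $\theta^*$, so $d_t=\big((I-\eta J^\top J)^t-(I-\eta H)^t\big)\theta^*$. Both matrix powers lie between $0$ and $I$. Thus $\norm{d_t}\le\norm{y}/\sigma_r$, which implies~\eqref{eq:two} with $c=32$.

\paragraph{The case $s\ge cu$:}
For general $y$ the residual need not decay, and we use instead that $I-\eta H$ is a strict contraction on the row space of $J$. For this we apply Lemma~\ref{lem:main} on a net.

\begin{corollary}
\label{cor:net}
Let $\Pi$ be the orthogonal projection onto a fixed subspace of $\R^n$ of dimension at most $r$, and let $r\le m\le s/4$. With probability at least $1-2\cdot5^re^{-m/2}$, we have $\norm{\Pi E\Pi}\le8\sqrt{m/s}$.
\end{corollary}

\begin{proof}
Take a maximal $1/2$-separated subset $N$ of the unit sphere of the subspace. The open balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|N|\le5^r$. By maximality, $\norm{\Pi E\Pi}\le\max_{z\in N}\norm{\Pi Ez}+\frac12\norm{\Pi E\Pi}$. Apply Lemma~\ref{lem:main} with $M=\Pi$ to each $z\in N$.
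\end{proof}

Let $\Pi$ project onto $\range(J_A)$, and take $m=6u$. Since $5^r\le e^{2u}$, with probability at least $1-2e^{-u}$,
\[
\norm{\Pi E\Pi}\le\beta:=8\sqrt{6u/s}=\tfrac12\sqrt{cu/s}\le\tfrac12 .
\]
On this event $H\succeq\frac12J^\top J$. The row space of $J$ is invariant under $H$ and contains every $d_k$. Also, $z_k\in\range(J_A)$ and $\norm{z_k}\le\norm{y}$. So the recursion in~\eqref{eq:rec} gives
\[
\norm{d_{k+1}}\le(1-\eta\sigma_r^2/2)\norm{d_k}+\eta\beta\sigma_{\max}\norm{y}.
\]
By induction, $\norm{d_t}\le2\beta\sigma_{\max}\norm{y}/\sigma_r^2$ for all $t$, which is~\eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{thm:ntk}: Wide networks}
\label{app:ntk}

Since $\norm{\psi(x)}^2=1/2$, we have $\alpha\le1/2$ and $\norm{J_A}_F^2=n/2$. The last term of~\eqref{eq:risk} is therefore at least $\sqrt{800n/s}$. As $R\le1$ and $c_\delta>1$, we may assume that $s>800n$ and $n\ge2$.

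Apply Corollary~\ref{cor:net} to all of $\R^n$ with $m=9n/2$. Since $\log5<7/4$, it gives $\norm{E}\le3/5$, and hence $H\succeq\frac25J^\top J$, with probability at least $1-2e^{-n/2}$. Also, $1-t\eta\alpha\le(1-\eta\alpha)^t\le1/2$ implies $\eta t\ge1$.

\paragraph{The empirical risk:}
Let $\theta^*=J^\top K^{-1}y$ and $b=\norm{\theta^*}=\sqrt{y^\top K^{-1}y}$. The RSJ loss vanishes at $\theta^*$. Hence, with $v=\theta^*-\theta_0$,
\[
\theta_t=\theta^*-(I-\eta H)^tv=\theta_0+\big(I-(I-\eta H)^t\big)v .
\]
For both initializations $v\perp\theta_0$, because $\theta_A$ lies in the row space of $J_A$ and $J_A(\theta^*-\theta_A)=0$. Thus $\norm{v}\le b$ and $\norm{\theta_t}\le\norm{\theta_0}+\norm{v}\le\sqrt2\,b$. Moreover,
\[
\norm{J\theta_t-y}^2\le\frac52\,v^\top H(I-\eta H)^{2t}v
\le\frac52\,b^2\max_{\lambda\ge0}\lambda e^{-2\eta t\lambda}
=\frac{5b^2}{4e\eta t}\le\frac{b^2}{2}.
\]
The average loss $\hat R$ over the $2n$ examples therefore satisfies
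\begin{equation}
\label{eq:emp}
\hat R(\theta_t)\le\frac{\norm{J\theta_t-y}}{\sqrt{2n}}\le\frac{b}{2\sqrt n}.
\end{equation}

\paragraph{The generalization error:}
For an integer $j\ge1$, let $Z_j=\sup_{\norm{\theta}\le j}(R(\theta)-\hat R(\theta))$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction principle for $1$-Lipschitz functions~\cite{LT91}, which require only that the examples be independent, give
\[
\EE Z_j\le\frac{2}{2n}\,\EE\sup_{\norm{\theta}\le j}\sum_{i=1}^{2n}\xi_i\langle\psi(x_i),\theta\rangle
=\frac jn\,\EE\Big\lVert\sum_{i=1}^{2n}\xi_i\psi(x_i)\Big\rVert\le\frac{j}{\sqrt n}.
\]
Changing one example changes $Z_j$ by at most $1/(2n)$. McDiarmid's inequality~\cite{McD89} then states that $\PP(Z_j>\EE Z_j+a)\le e^{-4na^2}$ for $a>0$. Take $a=(j/10+w)/(2\sqrt n)$ with $w=\sqrt{\log(9/\delta)}$. These probabilities sum over $j$ to at most $e^{-w^2}\sum_{j\ge1}e^{-j^2/100}\le5\sqrt\pi\,e^{-w^2}\le\delta$.

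So with probability at least $1-\delta$, we have $Z_j\le(1.05j+w/2)/\sqrt n$ for all $j$. Choosing $j=\lfloor\sqrt2\,b\rfloor+1$ and using $1.05\sqrt2<3/2$ gives
\[
R(\theta_t)-\hat R(\theta_t)\le\frac{3b}{2\sqrt n}+\frac{c_\delta}{\sqrt n}.
\]
Adding~\eqref{eq:emp} proves~\eqref{eq:risk}. \qed

\section{Proof of Proposition~\ref{prop:negative}}

By~\eqref{eq:rec}, $d_1=\eta J_A^\top EJ_A\theta_A$. By~\eqref{eq:split}, a unit vector $z$ satisfies $\norm{Ez}^2\ge VW/s^2$, where $V\sim\chi_s^2$ and $W\sim\chi_{n-1}^2$ are independent.

\paragraph{Part i:}
Let $J_A=n^{-1}[I_n,0]$ and $J_B=[0,I_n]$, and let $J_A\theta_A$ and $y_B$ be unit vectors. Take $r=n$ and $\eta=t=1$. Then $\rho=n$, $\sigma_r=1$, and~\eqref{eq:stop} holds with equality. Since $\EE\norm{S}_F^2=n$, condition~\eqref{eq:step} holds with probability at least $1-1/n$. The bound~\eqref{eq:one} is violated whenever $VW/n>64s$. As $n\to\infty$, the probability of this event tends to $\PP(V>64s)>0$.

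\paragraph{Part ii:}
Let $n=r\ge2$, $J_A=I_r$, $J_B=0$, $\norm{\theta_A}=1$, $y_B=0$, and $\eta=1/2$. The bound~\eqref{eq:two} with $u=r$ is violated at $t=1$ whenever $VW/s>4cr$. As $s\to\infty$, condition~\eqref{eq:step} holds with probability tending to one, and $\PP(VW/s>4cr)$ tends to $\PP(W>4cr)\ge\PP(\gamma^2>4cr)$. The last probability is $e^{-(2c+o(1))r}$ as $r\to\infty$, which exceeds $2e^{-r^2}$ for large $r$.

\paragraph{Part iii:}
Let $n=r$, $J_A=I_r$, $J_B=\tau I_r$ with $0<\tau\le1$, $\theta_A=0$, and $\norm{y_B}=1$. Choose $\eta\le1/2$ so small that $\eta(\norm{S}^2+1)\le1$ with probability as close to one as desired. On this event~\eqref{eq:step} holds for every $\tau$, and as $t\to\infty$,
\[
\theta_t\to\tau(S^\top S+\tau^2I)^{-1}y_B,\qquad \tilde\theta_t\to\frac{\tau}{1+\tau^2}\,y_B .
\]
Since $s<r$, the projection $q$ of $y_B$ onto $\ker S$ is almost surely nonzero. The first limit has norm at least $\norm{q}/\tau$, and the second has norm at most one. The right-hand side of~\eqref{eq:two} is at most $\sqrt{cu/s}$. Letting $\tau\to0$ proves the claim. \qed

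\end{document}
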